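# The thresholded codes and the convex geometries of Dale networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of excitatory neurons can exceed a positive detection threshold at the equilibria of a network obeying Dale's law. For a generic threshold-linear network without biases, these sets form a convex geometry. We describe it explicitly and show that $2^{n^3+O(n^2\log n)}$ different codes occur on $n$ recorded neurons. We then allow hidden neurons, biases, and any continuous nondecreasing transfer function that vanishes exactly on $(-\infty,0]$. The codes remain intersection-complete. All intersection-complete codes containing the full word can be encoded if and only if the transfer function is not convex. If it is Lipschitz and attains its maximum, the codes with the empty word that weakly coupled networks can encode are exactly the convex geometries.

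**Keywords.** Dale's law, combinatorial neural codes, convex geometries, transfer functions

**MSC codes.** 92B20, 52A01

## 1. Introduction

We study the firing patterns of recurrent networks that obey Dale's law, when a neuron counts as active only if its rate reaches a positive threshold. Dale's law requires all the outgoing synapses of a neuron to have the same sign. Thresholding is the usual way of extracting binary patterns and receptive fields from recorded rates.

The combinatorial theory of threshold-linear networks has mostly concerned the supports of fixed points, which correspond to the threshold zero [6, 11]. Milićević and Itskov [15] described these supports for Dale networks with nonnegative inputs. They proved that the code of a generic network is intersection-complete, and that weakly coupled networks produce exactly the sublattices containing the empty and the full word. They also asked whether every intersection-complete code can be encoded on a Dale network. At threshold zero, however, an arbitrarily weak synapse activates its uninhibited target. It is therefore natural to ask what Dale's law implies for the code seen at a positive threshold, where inputs may have to add up before they are detected.

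We answer this by attaching to each codeword the least vector of excitatory rates that produces it. Intersection-completeness survives, while the role of sublattices passes to the convex geometries of Edelman and Jamison [9]. We also settle the thresholded version of the encoding question, for networks with hidden neurons and biases. The answer depends on the shape of the transfer function. Every non-convex transfer function encodes all intersection-complete codes with the full word. In contrast, one explicit code on 30 neurons cannot be encoded with any convex transfer function, including the ReLU.

The paper is arranged in the following way. Section 2 defines the thresholded code. Section 3 contains the results, and Section 4 discusses them. The proofs occupy Section 5, and Appendix A states the counting results that we quote.

## 2. Preliminaries: The thresholded codes of Dale networks

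Consider $N$ neurons whose rates evolve by

$$\dot x=-x+\phi(Wx+a+b).\tag{1}$$

Here $a\in\mathbb R^N$ is a fixed vector of biases and $b\in\mathbb R^N_{\ge0}$ is the input. The *transfer function* $\phi$ acts coordinatewise. Throughout, it is continuous and nondecreasing, with $\phi(u)=0$ if and only if $u\le0$. We write $J=\phi(\mathbb R)$, and call $\phi$ *saturating* if it attains its maximum.

We call (1) a *Dale network* if $W$ has zero diagonal and the neurons split into an excitatory set $\mathcal E$, whose columns in $W$ are nonnegative, and an inhibitory set $\mathcal I$, whose columns are nonpositive. An excitatory neuron $i$ is *inhibited* if $W_{ik}<0$ for some $k$.

A Dale network is *standard* if $\phi(u)=\max(0,u)$, $a=0$, and all principal submatrices of $I-W$ are nonsingular. These are the networks of [15], where the last, generic, condition is called the Ground Assumption. If $\phi$ has Lipschitz constant $L$, a network is *weakly coupled* when $L\|W\|_F<1$, where $\|\cdot\|_F$ is the Frobenius norm.

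Unless an input is specified, a *fixed point* means a fixed point of (1) for some $b\ge0$. Choose a set $V\subset\mathcal E$ of $n$ *recorded* neurons and thresholds $\theta_i\in J\setminus\{0\}$ for $i\in V$. The other neurons are *hidden*. The *thresholded code* is

$$\mathcal C_\theta=\{\operatorname{word}(x)\mid x\text{ is a fixed point}\},\qquad \operatorname{word}(x)=\{i\in V\mid x_i\ge\theta_i\}.$$

A network *encodes* $\mathcal C\subset2^V$ if $\mathcal C=\mathcal C_\theta$ for some thresholds. The set $V$ is the *full word*. For a standard network, $\mathcal C(W)$ denotes the code of [15], which consists of the excitatory supports of the fixed points.

**Definition 2.1.** A code is *intersection-complete* if it is closed under pairwise intersections. An intersection-complete code $\mathcal C\subset2^X$ is a *convex geometry* on $X$ if $\varnothing,X\in\mathcal C$ and every codeword $\sigma\ne X$ extends to a codeword $\sigma\cup\{i\}$ with $i\notin\sigma$.

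We write $M_\tau$ for a principal submatrix, $M_{i\tau}$ for the part of row $i$ indexed by $\tau$, and $x\vee y$ for the coordinatewise maximum.

## 3. The main results

### 3.1. What Dale's law implies at a positive threshold

We begin with an observation that needs no hypothesis on the coupling.

**Proposition 3.1.** *Every thresholded code of a Dale network is intersection-complete.*

By [5], such codes can be realized by open convex receptive fields.

One neuron that violates Dale's law can destroy this property. Take the ReLU, $a=0$, and four neurons whose only synapses are $W_{13}=W_{24}=1$ and $W_{14}=-1$. The possible rates of the first three are the nonnegative solutions of $x_1+x_2\ge x_3$. With thresholds $(1,1,2)$, the sets $\{1,3\}$ and $\{2,3\}$ are codewords and $\{3\}$ is not.

### 3.2. Thresholded codes of standard networks are convex geometries

For a standard network, let $A$ be the matrix $W_{\mathcal E}$ with the rows of the inhibited neurons replaced by zeros. Let $D$ be the union of the words of $\mathcal C(W)$; under weak coupling $D=\mathcal E$ [15]. Put $G=(I-A_D)^{-1}$. We will see that its principal submatrices are invertible.

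Call $\tau\subset V\cap D$ a *generator* if it is empty or all entries of $G_\tau^{-1}\theta_\tau$ are positive. Informally, positive drive to the neurons of $\tau$ alone can hold each of them exactly at threshold.

**Theorem 3.2.** *For a standard Dale network, $\mathcal C_\theta$ is a convex geometry on $V\cap D$. The map*

$$\tau\longmapsto\{i\in V\cap D\mid G_{i\tau}G_\tau^{-1}\theta_\tau\ge\theta_i\}$$

*is a bijection from the generators to the codewords. If $V=\mathcal E$, then $\mathcal C(W)=\bigcap_{\theta>0}\mathcal C_\theta$.*

For example, take three excitatory neurons with $W_{31}=W_{32}=2/3$, no other synapses, and all thresholds equal to $1$. This network is weakly coupled, and

$$\mathcal C(W)=\{\varnothing,3,13,23,123\},\qquad\mathcal C_\theta=\{\varnothing,1,2,3,13,23,123\}.$$

The generator $12$ produces the word $123$. Neurons 1 and 2 together activate neuron 3, although neither does so alone, so $\mathcal C_\theta$ is not a sublattice.

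This effect makes the supply of codes much larger. Let $K(n)$ be the number of codes on $[n]$ encoded by standard Dale networks of any size.

**Theorem 3.3.** *We have $\log_2K(n)=n^3+O(n^2\log n)$. The same estimate holds if we count only weakly coupled standard networks of exactly $n$ excitatory neurons.*

Thus the thresholded code carries asymptotically $n$ bits per synapse. At threshold zero, weakly coupled networks produce only $2^{(1/4+o(1))n^2}$ codes, by [15] and the enumeration of finite topologies [13].

### 3.3. Constructing a weakly coupled network from a convex geometry

For saturating transfer functions, such as $\min(1,\max(0,u))$, there is an exact counterpart of the sublattice theorem of [15].

**Theorem 3.4.** *Let $\phi$ be Lipschitz and saturating, and let $\varnothing\in\mathcal C\subset2^V$. The following are equivalent for networks with transfer function $\phi$, with hidden neurons and biases allowed.*

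1. *$\mathcal C$ is a convex geometry on $V$.*
2. *$\mathcal C$ is encoded by a weakly coupled network of excitatory neurons.*
3. *$\mathcal C$ is encoded by a Dale network with at most one fixed point for each input.*

*Every weakly coupled Dale network has the uniqueness property in (3), and its fixed points are globally exponentially stable.*

In our construction all synapses have the same weight, which can be arbitrarily small.

### 3.4. Which transfer functions encode every intersection-complete code

We now drop all restrictions on the coupling.

**Theorem 3.5.** *Fix a transfer function $\phi$, and allow hidden neurons and biases.*

1. *Dale networks encode every intersection-complete code containing the full word if and only if $\phi$ is not convex.*
2. *Dale networks encode every nonempty intersection-complete code if and only if $\phi$ is not convex and $\liminf_{u\to\infty}\phi(u)/u>0$.*

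The failure for convex functions is witnessed by a single code. Its recorded neurons form three layers:

- the five elements $i\in[5]$;
- the ten two-element subsets $e\subset[5]$;
- the fifteen unordered pairs $\{e,e'\}$ of disjoint two-element subsets.

The last two layers are the vertices and the edges of the Petersen graph. The *Petersen code* consists of all sets $\sigma$ of these neurons that obey the rules

$$i\in\sigma,\ i\in e\ \Longrightarrow\ e\in\sigma,\qquad\qquad e,e'\in\sigma,\ e\cap e'=\varnothing\ \Longrightarrow\ \{e,e'\}\in\sigma.$$

It is a convex geometry: to extend a word, add a neuron from the last layer that is not yet complete.

**Theorem 3.6.** *No Dale network with a convex transfer function encodes the Petersen code, whatever its size, weights, biases and thresholds.*

Two earlier results are close to this one. Chalopin, Chepoi and Knauer [3] realized every convex geometry by the orthants that meet a convex cone. Hence convexity of the set of possible rates cannot by itself explain Theorem 3.6.

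Bakaev et al. [2] proved that feedforward ReLU networks with nonnegative weights have isotonic gradients, and so cannot approximate the maximum function. We use a recurrent form of that property. The additional difficulty is that a code prescribes no numerical values, and recurrent synapses can shape the subthreshold rates in ways that the code does not reveal.

## 4. Discussion

At a positive threshold, Dale's law gives closure under intersections. For Lipschitz saturating neurons, uniqueness of the response adds exactly one further constraint on codes with the empty word: codewords can be enlarged one neuron at a time. For example, such neurons can encode $\{\varnothing,1,2,3,123\}$, but only in a network where some input has several fixed points.

The code can also reveal a property of single neurons. Within this model, observing the Petersen code rules out the ReLU and all rectified power laws with exponent at least one, regardless of the unrecorded part of the circuit.

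Our constructions may use exponentially many hidden neurons, and that of Theorem 3.4 uses thresholds close to saturation. Theorem 3.5 concerns all fixed points, as does the code of [15], and asserts nothing about their stability. We do not know a purely combinatorial description of the convex geometries that standard networks produce, or the smallest code that could replace the Petersen code.

## 5. Proofs

We first eliminate the input from the fixed point equations.

**Lemma 5.1.** *A vector $x$ is a fixed point if and only if $x\in J^N$ and $x\ge\phi(Wx+a)$. The input can be taken to vanish in every coordinate where equality holds.*

*Proof.* Necessity follows from monotonicity. Conversely, take $b_i=0$ where equality holds. In any other coordinate write $x_i=\phi(v_i)$. Then $v_i>(Wx+a)_i$, and we take $b_i$ to be the difference. ∎

*Proof of Proposition 3.1.* Given fixed points $x,x'$, let $z$ be their minimum on $\mathcal E$ and their maximum on $\mathcal I$. Dale's law gives $Wz\le Wx$ and $Wz\le Wx'$. Hence $\phi(Wz+a)\le\min(x,x')\le z$, so $z$ is a fixed point. Its word is $\operatorname{word}(x)\cap\operatorname{word}(x')$. ∎

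### 5.1. Necessary results on least rate vectors

In this subsection $\phi$ is either unbounded or saturating, so $J$ is closed. The use of least elements is classical in complementarity theory [4] and in the theory of excessive functions [8]; we prove what we need.

Define a nonnegative matrix $A$ and a vector $g$, indexed by $\mathcal E$, as follows.

- If $\phi$ is unbounded, $A$ and $g$ are $W_{\mathcal E}$ and $a_{\mathcal E}$ with the inhibited rows replaced by zeros.
- If $\phi$ has maximum $m$, then $A=W_{\mathcal E}$ and $g_i=a_i+m\sum_{k\in\mathcal I}W_{ik}$.

Put $F(x)=\phi(Ax+g)$.

**Lemma 5.2.** *The excitatory parts of the fixed points form the set $P=\{x\in J^{\mathcal E}\mid x\ge F(x)\}$.*

*Proof.* Lemma 5.1 shows that they lie in $P$. Conversely, extend $x\in P$ by giving all inhibitory neurons a common rate $t$. In the saturating case, $t=m$ satisfies Lemma 5.1. In the unbounded case, take $t$ large. Each inhibited neuron then has negative total input, while the total input to each inhibitory neuron is bounded above independently of $t$. ∎

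For $\sigma\subset V$, let $\theta^\sigma$ equal $\theta$ on $\sigma$ and zero on $\mathcal E\setminus\sigma$.

**Lemma 5.3.** *Suppose that $\sigma$ is contained in a codeword. The iteration $x^0=0$, $x^{t+1}=F(x^t)\vee\theta^\sigma$ increases to a limit $r^\sigma$, which satisfies*

$$r^\sigma=F(r^\sigma)\vee\theta^\sigma.\tag{2}$$

*This is the least element of $P$ above $\theta^\sigma$, and its word is the smallest codeword containing $\sigma$.*

*Proof.* By monotonicity of $F$, the iterates increase and stay below every $x\in P$ with $x\ge\theta^\sigma$. Such an $x$ exists by hypothesis. Continuity gives (2), which implies $r^\sigma\in P$. The remaining assertions follow. ∎

**Lemma 5.4.** *Suppose that*

$$x=\phi(Ax+g+\beta)\ \text{ has at most one solution for each }\beta\ge0.\tag{U}$$

*Then $r^\sigma$ is the only solution of (2). Moreover, if $\sigma\subsetneq\tau$ are codewords, then $\sigma\cup\{i\}$ is a codeword for some $i\in\tau\setminus\sigma$.*

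*Proof.* Let $r=F(r)\vee\theta^\sigma$. Then $r\in P$ and $r\ge r^\sigma$. As in Lemma 5.1, choose $\beta\ge0$ with $r=\phi(Ar+g+\beta)$ and $\beta_k=0$ wherever $r_k=F_k(r)$. We claim that

$$\phi(Ar^\sigma+g+\beta)\le r^\sigma.$$

Where $\beta_k=0$, this holds because $r^\sigma\in P$. Where $\beta_k>0$, the left side is at most $r_k=\theta^\sigma_k\le r^\sigma_k$. Iterating $x\mapsto\phi(Ax+g+\beta)$ from zero therefore gives a solution below $r^\sigma$. By (U) this solution is $r$, so $r=r^\sigma$.

For the second assertion, we may assume that no codeword lies strictly between $\sigma$ and $\tau$. Suppose that $i,j\in\tau\setminus\sigma$ are distinct. Both $r^{\sigma\cup\{i\}}$ and $r^{\sigma\cup\{j\}}$ have word $\tau$, so by minimality they are the same vector $r$. Use (2) for $\sigma\cup\{j\}$ in coordinate $i$, and for $\sigma\cup\{i\}$ in all other coordinates. This gives $r=F(r)\vee\theta^\sigma$. Hence $r=r^\sigma$, whose word is $\sigma$, a contradiction. ∎

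### 5.2. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Here $P=\{x\ge0\mid x\ge Ax\}$ is a convex cone. Expanding along the inhibited rows shows that every principal minor of $I-A$ is a principal minor of $I-W$, or equals $1$. Thus these minors are nonzero. In particular (U) holds, since its equation reads $x=Ax+\beta$.

Adding elements of $P$ gives a vector $z\in P$ with support $D$. A large multiple of $z$ has word $V\cap D$, and $0$ has the empty word. Proposition 3.1 and Lemma 5.4 now show that $\mathcal C_\theta$ is a convex geometry on $V\cap D$. (For a related criterion based on convexity instead of uniqueness, see [3, Proposition 14].)

The inequality $Az\le z$ shows that $A_{ij}=0$ for $i\notin D$, $j\in D$, and that the spectral radius of $A_D$ is at most $1$. By the Perron–Frobenius theorem it is an eigenvalue, so it is less than $1$. Therefore $G=\sum_{k\ge0}A_D^k\ge0$, and

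$$P=\{G\beta\mid\beta\in\mathbb R^D_{\ge0}\},$$

where vectors are extended by zero outside $D$. Jacobi's identity gives $\det G_\tau=\det(I-A)_{D\setminus\tau}/\det(I-A)_D$. This is positive, since all principal submatrices of $A_D$ have spectral radius less than $1$.

Let $\sigma$ be a codeword, and let $\tau$ be the support of $\beta=(I-A)r^\sigma$. By (2), $\tau\subset\sigma$ and $r^\sigma=\theta$ on $\tau$. Hence $\beta_\tau=G_\tau^{-1}\theta_\tau$, so $\tau$ is a generator with image $\sigma$.

Conversely, given a generator $\tau$, let $\beta$ equal $G_\tau^{-1}\theta_\tau$ on $\tau$ and zero elsewhere. Then $x=G\beta$ lies in $P$, and its word $\sigma$ is the image of $\tau$. We have $x_k=\theta_k$ on $\tau$ and $x_k=F_k(x)$ off $\tau$, so $x$ solves (2). Lemma 5.4 gives $x=r^\sigma$. Thus $\sigma$ determines $\tau$.

Finally, let $V=\mathcal E$. If $x\in P$ has support $\sigma$, then for any $\theta$ a large multiple of $x$ has word $\sigma$. Conversely, suppose that $\sigma$ belongs to every $\mathcal C_\theta$. Choose thresholds equal to $1$ on $\sigma$, and smaller than every nonzero entry of $A$ elsewhere. Take $x\in P$ with word $\sigma$. Then $A_{ij}=0$ for $i\notin\sigma$, $j\in\sigma$, since $\theta_i>x_i\ge A_{ij}$. Setting $x$ to zero outside $\sigma$ gives an element of $P$ with support $\sigma$. ∎

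*Proof of Theorem 3.3.* For the upper bound, fix $V\cap D$, which can be done in $2^n$ ways. Let $M_{ij}=G_{ij}/\theta_i$ for $i,j\in V\cap D$. Since $\det M_\tau>0$, Theorem 3.2 shows that the code is determined by the signs of

$$(\operatorname{adj}(M_\tau)\mathbf 1)_i\quad(i\in\tau),\qquad M_{i\tau}\operatorname{adj}(M_\tau)\mathbf 1-\det M_\tau\quad(i\notin\tau).$$

These are at most $n2^n$ polynomials of degree at most $n$ in at most $n^2$ variables. Theorem A.1 gives $K(n)\le2^n(8e2^n)^{n^2}=2^{n^3+O(n^2)}$.

For the lower bound, let $n$ be large and $k=\lceil\log_2n\rceil$. Use $2k$ *address* neurons and $m=n-2k$ *data* neurons. Give each data neuron $i$ a different $k$-element set $S_i$ of address neurons. Put $c_{ij}=|S_i\cap S_j|/k$, so that $c_{ii}=1$ and $c_{ij}<1$ for $j\ne i$.

For each $i$, choose a threshold function $f_i$ on the sets $T$ of other data neurons, with

$$f_i(T)=1\iff\sum_{j\in T}w_{ij}>t_i,\qquad w_{ij}\ge0.$$

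We may assume that none of these sums equals $t_i$. Define

$$W_{ij}=\frac{\varepsilon w_{ij}}{1-c_{ij}},\qquad W_{is}=\frac{\varepsilon(1-\varepsilon\lambda_i)}{k}\quad(s\in S_i),\qquad\lambda_i=t_i+\sum_{j\ne i}\frac{w_{ij}c_{ij}}{1-c_{ij}},$$

where $i\ne j$ are data neurons. There are no other synapses. Data neurons have threshold $1$ and address neurons have threshold $1/\varepsilon$. For small $\varepsilon>0$, this network is excitatory, weakly coupled and standard, and the full word is a codeword.

Fix $i$ and $T$, and let $r=r^{S_i\cup T}$. By (2), the address rates are $1/\varepsilon$ on $S_i$ and zero elsewhere. They supply the input $c_{ij}(1-\varepsilon\lambda_j)$ to the data neuron $j$. Equation (2) then shows that the data rates stay bounded as $\varepsilon\to0$. Consequently, for small $\varepsilon$, we have $r_j=1$ for $j\in T$ and $r_j=c_{ij}+O(\varepsilon)$ for $j\notin T\cup\{i\}$. Substitution gives

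$$r_i=1+\varepsilon\Big(\sum_{j\in T}w_{ij}-t_i\Big)+O(\varepsilon^2).$$

For small $\varepsilon$, the smallest codeword containing $S_i\cup T$ therefore contains $i$ exactly when $f_i(T)=1$. So the code determines all the $f_i$.

Every threshold function arises from one with nonnegative weights by negating some variables. By Theorem A.2, there are thus at least $2^{m^2-O(m\log m)}$ choices for each $f_i$. This gives $2^{n^3-O(n^2\log n)}$ codes. ∎

### 5.3. Proof of Theorem 3.4

Rescaling rates and inputs preserves $L\|W\|_F$. We may therefore assume that $\max\phi=1$ and that $\phi(u)=1$ exactly when $u\ge1$.

**(2) ⇒ (3).** In any weakly coupled network, $x\mapsto\phi(Wx+a+b)$ is a contraction. Its unique fixed point $x^*$ satisfies

$$\tfrac12\tfrac{d}{dt}\|x-x^*\|^2\le-(1-L\|W\|_F)\|x-x^*\|^2$$

along every trajectory. This also proves the last sentence of the theorem.

**(3) ⇒ (1).** Rates are bounded, so a sufficiently large fixed input holds all inhibitory neurons at rate $1$. Two solutions of the equation in (U) would then give two fixed points for one input. Hence (U) holds. Also $\mathbf 1\in P$, so $V$ is a codeword. Apply Proposition 3.1 and Lemma 5.4.

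**(1) ⇒ (2).** Let $\mathcal F=\{V\setminus\sigma\mid\sigma\in\mathcal C\}$. This family contains $\varnothing$ and is closed under unions. By the extension property, each member can be ordered so that all its initial segments belong to $\mathcal F$.

We work with the deficits $y=\mathbf 1-x$. The function $\psi(u)=1-\phi(1-u)$ is nondecreasing, vanishes exactly for $u\le0$, and equals $1$ exactly for $u\ge1$. Lemma 5.1 becomes

$$y\in[0,1]^N,\qquad y\le\psi(Wy+a'),$$

where $a'=\mathbf 1-W\mathbf 1-a$ can be chosen freely.

For $\delta>0$, define positive numbers by $s_0=1$ and

$$\eta_k=1-\psi(1-\delta s_k/2),\qquad s_{k+1}=\min\{s_k,\ \psi(\delta\psi(\delta\eta_k))\}.$$

For each $T\in\mathcal F$, introduce hidden neurons $q(T)$ and $p(T,j)$, $j\in T$. Choose the weights and biases so that the fixed point inequalities read

$$\begin{aligned}
y_{p(T,j)}&\le\psi\big(1+\delta(y_j-s_{|T|})\big),\\
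y_{q(T)}&\le\psi\Big(\delta\eta_{|T|}-\delta\sum_{j\in T}(1-y_{p(T,j)})\Big),\\
y_i&\le\psi\Big(\delta\sum_{T\in\mathcal F:\ i\notin T,\ T\cup\{i\}\in\mathcal F}y_{q(T)}\Big)\qquad(i\in V).
\end{aligned}\tag{3}$$

All synapses have weight $\delta$, and their number does not depend on $\delta$. The network is therefore weakly coupled for small $\delta$. Set every threshold to $1-s_n/2$. The complement of the word of a fixed point is then $O=\{i\in V\mid y_i>s_n/2\}$.

Suppose that (3) holds and $i\in O$. The third inequality gives a set $T$ with $T\cup\{i\}\in\mathcal F$ and $y_{q(T)}>0$. For $j\in T$, the second gives $y_{p(T,j)}>1-\eta_{|T|}$, and the first gives $y_j>s_{|T|}/2\ge s_n/2$. Hence $T\cup\{i\}\subset O$. It follows that $O$ is a union of members of $\mathcal F$, so $O\in\mathcal F$.

Conversely, order $O\in\mathcal F$ as $i_1,\dots,i_l$ with all initial segments in $\mathcal F$. Put $y_{i_k}=s_k$, put $y_i=0$ on $V\setminus O$, and define the hidden deficits by equality in (3). For $T=\{i_1,\dots,i_{k-1}\}$, all $y_{p(T,j)}$ equal $1$, so $y_{q(T)}=\psi(\delta\eta_{k-1})$. The third inequality for $i_k$ follows from the definition of $s_k$. Thus $V\setminus O$ is a codeword. ∎

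### 5.4. Proof of Theorem 3.6 and related results

A convex transfer function is unbounded, so Section 5.1 applies. The coordinates of $F$ are convex, and hence $P$ is a convex set. We abbreviate $r^{\{i\}}$ to $r^i$. The first lemma adapts the standard argument that increasing convex functions preserve increasing supermodular functions [17].

**Lemma 5.5.** *Let $\phi$ be convex, let $i\ne j$ be recorded neurons, and let $X,Y\in P$ satisfy*

$$X_i\ge\theta_i,\qquad X_j\ge\theta_j,\qquad Y_j\ge r^i_j,\qquad Y_i\ge r^j_i.$$

*Then $X+Y\ge r^i+r^j$.*

*Proof.* Let $u^t\uparrow r^i$ and $v^t\uparrow r^j$ be the iterations of Lemma 5.3. Both are bounded by $X$. We prove $u^t+v^t\le X+Y$ by induction, the case $t=0$ being clear.

In coordinate $i$ we always have $u^t_i\le X_i$ and $v^t_i\le r^j_i\le Y_i$. Coordinate $j$ is symmetric.

For any other coordinate $k$, let $\ell(x)=(Ax+g)_k$ and $s=\ell(u^t)+\ell(v^t)-\ell(X)$. The induction hypothesis gives $s\le\ell(Y)$. The numbers $\ell(u^t)$ and $\ell(v^t)$ lie in the interval $[s,\ell(X)]$ and have the same sum as its endpoints. By convexity and monotonicity,

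$$u^{t+1}_k+v^{t+1}_k=\phi(\ell(u^t))+\phi(\ell(v^t))\le\phi(\ell(X))+\phi(s)\le F_k(X)+F_k(Y)\le X_k+Y_k.$$

Letting $t\to\infty$ finishes the proof. ∎

The hypotheses on $Y$ compare subthreshold rates, which the code does not control. The next lemma shows that suitable comparisons can always be found among five neurons.

**Lemma 5.6.** *Let $d_{ij}$ be real numbers, for distinct $i,j\in[5]$. There are a partition $[5]=S\sqcup S'$ and two-element sets $e\subset S$, $e'\subset S'$ with the following property. For each ordered pair $(i,j)$ with $\{i,j\}\in\{e,e'\}$, some $k$ in the opposite part satisfies $d_{kj}\ge d_{ij}$.*

*Proof.* Let each $j$ rank the other four elements $i$ by decreasing $d_{ij}$, breaking ties arbitrarily. Denote its first and second choices by $p(j)$ and $q(j)$. Let $\Gamma$ be the set of pairs $\{j,p(j)\}$. As a graph on $[5]$, it has at most five edges and no isolated vertex.

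A *candidate* is an ordered pair $(e,e')$ of disjoint two-element sets, neither of which is in $\Gamma$. Write $m$ for the fifth element, and put $S=e\cup\{m\}$ and $S'=e'$.

Each element of $e'$ has its first choice in $S$, as required. A candidate can therefore fail only if some $j\in e$ ranks its partner above both elements of $e'$. The partner is not $p(j)$, so this forces

$$m=p(j),\qquad e=\{j,q(j)\}.\tag{4}$$

Each $j$ thus spoils at most one candidate, and we are done whenever there are at least six.

There are fifteen unordered pairs of disjoint two-element sets, and each two-element set occurs in three. The number of candidates is therefore $2(15-3|\Gamma|+c)$, where $c$ counts the unordered pairs of disjoint edges of $\Gamma$. This is at least six if $|\Gamma|\le4$.

If $|\Gamma|=5$, the number is $2c$, and $c=10-\sum_v\binom{\deg v}{2}$. When all degrees are at most three, the degree sequence is $(2,2,2,2,2)$, $(3,2,2,2,1)$ or $(3,3,2,1,1)$. In each case $c\ge3$.

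It remains to treat $|\Gamma|=5$ with a vertex $m$ of degree four. The other four vertices span exactly one edge, so four candidates have fifth element $m$. Since the five pairs $\{j,p(j)\}$ are distinct, $p(p(m))\ne m$. Hence at most three elements $j$ have $p(j)=m$. By (4), one of the four candidates succeeds. ∎

*Proof of Theorem 3.6.* Suppose that such a network exists. Apply Lemma 5.6 to the numbers $d_{ij}=r^i_j$ on the first layer. Put $X=r^S$, $Y=r^{S'}$ and $Z=(X+Y)/2\in P$.

Write $e=\{i,j\}$. Since $Y\ge r^k$ for all $k\in S'$, Lemma 5.6 gives $Y_j\ge r^i_j$ and $Y_i\ge r^j_i$. By Lemma 5.5, $2Z\ge r^i+r^j$. The words of $r^i$ and $r^j$ both contain the neuron $e$, so $Z_e\ge\theta_e$. Exchanging $X$ and $Y$ gives $Z_{e'}\ge\theta_{e'}$. The word of $Z$ must therefore contain the third-layer neuron $z=\{e,e'\}$.

On the other hand, the word of $X$ is the smallest codeword containing $S$. It contains a third-layer neuron only if both of that neuron's sets meet $S$. Since $e'\cap S=\varnothing$, we have $X_z<\theta_z$. Likewise $Y_z<\theta_z$, because $e\cap S'=\varnothing$. Thus $Z_z<\theta_z$, a contradiction. ∎

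### 5.5. Proof of Theorem 3.5

A *circuit* is a function built from variables and real constants by addition, multiplication by nonnegative scalars, and application of $\phi$. Circuits are continuous and nondecreasing, and they are closed under composition. Let $H$ be the indicator function of $(0,\infty)$.

Building monotone functions from steps or approximate steps is a familiar method when the activations saturate [7, 14, 16]. The following lemma obtains steps from any failure of convexity, using the classical asymptotics of iteration near a parabolic fixed point.

**Lemma 5.7.** *Suppose that $\phi$ is not convex. For all $R>1$ and $\varepsilon>0$, there is a circuit $\Phi$ such that $|\Phi(\phi(u))-H(u)|<\varepsilon$ whenever $1/R\le|u|\le R$.*

*Proof.* Let $\mathcal N$ be the set of locally uniform limits of one-variable circuits. It is closed under composition, positive scaling and addition of constants. Riemann sums show that it contains the convolution of $\phi$ with any smooth, compactly supported probability density.

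These convolutions approximate $\phi$, so one of them, $\chi$, is not convex. Choose $u_0$ with $\chi''(u_0)<0$. Since $\chi'\ge0$ everywhere, we must have $\chi'(u_0)>0$. Thus $\mathcal N$ contains the nondecreasing function

$$\gamma(v)=\frac{\chi(u_0+v)-\chi(u_0)}{\chi'(u_0)}=v-cv^2+O(v^3),\qquad c>0.$$

Choose $v_0>0$ such that $0<\gamma(v)<v$ on $(0,v_0]$. On this interval the iterates $\gamma^k(v)$ decrease to zero. Since $1/\gamma(v)-1/v\to c$ as $v\downarrow0$, summation along an orbit gives $ck\gamma^k(v)\to1$. Also $\gamma^k(0)=0$.

Take $\lambda>0$ with $\lambda\phi(R)\le v_0$. The functions $ck\gamma^k(\lambda\phi(u))$ vanish for $u\le0$. They tend to $1$ on $[1/R,R]$, and the convergence is uniform by monotonicity. Fix a large $k$, and approximate $v\mapsto ck\gamma^k(\lambda v)$ on $[0,\phi(R)]$ by a circuit. ∎

*Proof of Theorem 3.5.* Theorem 3.6 shows that non-convexity is necessary in both parts.

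Suppose that $\liminf\phi(u)/u=0$. For any network, there are arbitrarily large $u$ with $\phi(u)W\mathbf 1+a\le u\mathbf 1$. Then $\phi(u)\mathbf 1$ is a fixed point by Lemma 5.1, and for large $u$ its word is $V$. Hence $\{\varnothing,\{1\},\{2\}\}$ cannot be encoded. This completes the proof of necessity.

Now suppose that $\phi$ is not convex, and let $\mathcal C$ be intersection-complete with $V\in\mathcal C$. Write $\operatorname{cl}(B)$ for the smallest codeword containing $B$. Choose numbers with $0<\theta<\phi(u_1)<\mu\in J$, and use the common threshold $\theta$. For $\mathcal B\subset2^V$, put

$$\Psi_{\mathcal B}(x)=H\bigg(-\frac12+\sum_{B\in\mathcal B}H\Big(\frac12-|B|+\sum_{j\in B}H(x_j-\theta/2)\Big)\bigg).$$

On the finite grid $Q=\{0,\theta,\mu\}^V$, this function indicates whether the support of $x$ contains a member of $\mathcal B$. No occurrence of $H$ is evaluated at zero there. By Lemma 5.7, circuits approximate $\Psi_{\mathcal B}$ arbitrarily well on $Q$.

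For $i\in V$, take $\mathcal B=\{B\mid i\in\operatorname{cl}(B)\}$ and approximate $(u_1+1)\Psi_{\mathcal B}-1$. We obtain a circuit $f_i$ such that, for $x\in Q$,

$$\theta<\phi(f_i(x))<\mu\ \text{ if }i\in\operatorname{cl}(\operatorname{supp}x),\qquad\phi(f_i(x))=0\ \text{ otherwise.}\tag{5}$$

Build a network in which $f_i$ is the total recurrent input and bias of neuron $i$, using one hidden excitatory neuron for each occurrence of $\phi$ in $f_i$. Every variable in $f_i$ occurs inside some $\phi$, so there are no self-synapses.

By Lemma 5.1 and induction through the circuits, each hidden rate at a fixed point is at least the value computed by its subcircuit. Setting all hidden rates equal to these values satisfies their inequalities. Therefore $x\in J^V$ extends to a fixed point if and only if

$$x_i\ge\phi(f_i(x))\qquad\text{for all }i\in V.\tag{6}$$

If $x$ satisfies (6) and has word $\sigma$, then $x\ge\theta\mathbf 1_\sigma$. Monotonicity and (5) give $x_i>\theta$ for all $i\in\operatorname{cl}(\sigma)$. Hence $\sigma=\operatorname{cl}(\sigma)\in\mathcal C$. Conversely, if $\sigma\in\mathcal C$, then $\mu\mathbf 1_\sigma$ satisfies (6) by (5). This proves part 1.

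For part 2, it remains to treat $V\notin\mathcal C$. First encode $\mathcal C\cup\{V\}$ as above. The growth hypothesis gives $\kappa>0$ with $\phi(u)\ge u/\kappa$ for $u\ge1$. Approximating $3\Psi_{\{V\}}-1$ gives a circuit $f$ with $f(\theta\mathbf 1)>1$ and $f(\mu\mathbf 1_\sigma)<0$ for all $\sigma\ne V$. Add this circuit, together with two hidden excitatory neurons that impose

$$z_1\ge\phi(\kappa z_2+f(x)),\qquad z_2\ge\phi(\kappa z_1+f(x)).$$

If $x$ has word $V$, these inequalities give $z_1>z_2$ and $z_2>z_1$, which is impossible. For $x=\mu\mathbf 1_\sigma$ with $\sigma\in\mathcal C$, they hold with $z_1=z_2=0$. The resulting network encodes exactly $\mathcal C$. ∎

## Appendix A. Counting sign patterns and threshold functions

The proof of Theorem 3.3 uses two published results.

**Theorem A.1** (Warren [18]; see [1] for the version allowing zeros). *If $s\ge l$, then $s$ real polynomials of degree at most $d$ in $l$ variables realize at most $(8eds/l)^l$ sign vectors in $\{-,0,+\}^s$.*

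**Theorem A.2** (Kahn, Komlós and Szemerédi [12], sharpening a theorem of Zuev). *The number of functions on $\{0,1\}^d$ of the form $z\mapsto\mathbf 1[w\cdot z>t]$, with $w\in\mathbb R^d$ and $t\in\mathbb R$, is $2^{d^2-d\log_2d+O(d)}$.*
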